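\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the Error Asymptotics for Sequential Monte Carlo Samplers in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beskos, Crisan, Jasra and Whiteley \cite{bcjw} found the limit, as the dimension $d$ grows, of the relative $\mathbb{L}_2$-error with which a Sequential Monte Carlo (SMC) sampler with $N$ particles estimates a normalizing constant. We give a short, self-contained proof of their theorem under the same assumptions, with resampling included. The second moment of the estimate obeys a known two-term recursion. This recursion preserves product functions, so the theorem follows by induction from one expansion for a single co-ordinate. No central limit theorem, law of large numbers or uniform integrability is needed, and the remainder is $\mathcal{O}(1/(Nd))$ uniformly in $N$ and $d$. The same expansion also gives their bound on the Monte Carlo error of a marginal, with its second-order term removed.
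\end{abstract}

\section{Introduction}

Normalizing constants of high-dimensional densities are often estimated with SMC samplers \cite{ddj,jarzynski,neal}. The sampler carries $N$ weighted particles along a sequence of tempered densities, moving them by Markov kernels and resampling them from time to time. For a target with $d$ i.i.d.\ co-ordinates, it was proved in \cite{bcj} that $d$ tempering steps keep the weights stable as $d\to\infty$ with $N$ fixed. Building on this, \cite{bcjw} obtained the exact limit of the relative $\mathbb{L}_2$-error of the normalizing constant, along with an error bound for marginal expectations.

Later work has gone in other directions. Product formulae like that of \cite{bcjw} hold exactly when the weights are independent (see \cite[Proposition 3.1]{stpf} and \cite[Section 3]{syed}), which is not the case here. For imperfectly mixing kernels and general targets, \cite{patel} prove a central limit theorem for the log-weight of one particle without resampling, and \cite{lefay} give finite-sample complexity bounds. We know of no proof of the limit with resampling other than the original one.

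The purpose of this article is to derive the theorems of \cite{bcjw} directly from their assumptions. No result of \cite{bcj} or \cite{bcjw} is used.

\subsection{Problems Addressed}

Our main concern is the limit for the normalizing constant, Theorem 3.3 of \cite{bcjw}, which contains their Theorem 3.2. Its difficulty is that resampling creates dependence between particles, between co-ordinates and between successive weights. The original proof shows that this dependence fades. It imports from \cite{bcj} a central limit theorem for arrays of non-homogeneous Markov chains, moment bounds, and laws of large numbers for the co-ordinates of a resampled particle. Four more lemmas then turn these into convergence of conditional exponential moments.

We integrate the resampling out exactly, before letting $d$ grow. The tool is the second-moment recursion of C\'erou, Del Moral and Guyader \cite{cerou}, which amounts to expanding a square. Our observation is that it preserves the class of functions
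\[
f^{\otimes d}\ ,\qquad f=1+\cO(d^{-1})\ .
\]
Two such functions $f,h$ have covariance $\cO(d^{-2})$, which is negligible even after taking a $d$-th power. Hence only the means of $f$ and $h$ need to be followed through the recursion, and the law of the resampled particles is never studied. The means are computed by a telescoping sum, in the manner of the perturbed test function method \cite{kushner}. Related expansions appear in the physics of slowly driven systems \cite{speck}.

The second problem is the $\mathbb{L}_2$-error of a marginal estimate after a final resampling, Theorem 3.1 of \cite{bcjw}. Our expansion, with an imaginary exponent, identifies the limiting error. A standard Gaussian interpolation, as used for spin glasses \cite{talagrand}, then gives a sharper bound than the original one.

Section \ref{sec:frame} sets out the algorithm, the assumptions and the expansion. The theorems are stated in Section \ref{sec:main}, and Section \ref{sec:summary} is a summary. The proofs are in the Appendix; the main theorem needs only Appendices \ref{app:prelim} and \ref{app:nc}.

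\subsection{Notation}

We write $\mu(f)=\int f\,d\mu$. Kernels act on functions by $Pf(x)=\int P(x,dy)f(y)$ and on measures by $\mu P(f)=\mu(Pf)$. The bounded measurable real functions on $E$ form $\mathcal{B}_b(E)$, and $\mathscr{P}(E)$ is the set of probability measures. For a complex measure, $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$. We put $f^{\otimes d}(x)=\prod_{j=1}^df(x_j)$ and use the same symbol for products of measures and of kernels.

For functions, $\cO(\cdot)$ refers to the supremum norm, and for measures to $\|\cdot\|$. Implied constants may depend on $\|g\|_\infty$, on the constants in (A1-2), on the number of blocks $m$, on the exponent $z$ (all introduced below), and on the constant in a hypothesis such as $f=1+\cO(d^{-1})$. They never depend on $d$, $N$ or the time indices.

\section{Framework}\label{sec:frame}

\subsection{Algorithm and Set-Up}

The setting is that of \cite{bcjw}. Let $E\subset\mathbb{R}$ be compact with positive Lebesgue measure, let $g\in\mathcal{B}_b(E)$ and fix $\phi_0\in[0,1)$. Define probability measures
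\[
\pi_s(dx)\propto e^{s\,g(x)}\,dx\ ,\qquad s\in[\phi_0,1]\ ,
\]
and write $\pi$ for the one with $s=1$. The target is $\pi^{\otimes d}$. For $s\in(\phi_0,1]$, let $k_s$ be a Markov kernel on $E$ with $\pi_sk_s=\pi_s$. Put
\[
\delta=\tfrac{1-\phi_0}{d}\ ;\qquad \phi_n=\phi_0+n\delta\ ,\quad 0\le n\le d\ .
\]
A step number used as a subscript stands for the corresponding $\phi_n$; thus $\pi_n=\pi_{\phi_n}$ and $k_n=k_{\phi_n}$.

Fix $m\ge1$ and deterministic times $\phi_0=t_0(d)<\cdots<t_m(d)=1$ with $t_l(d)\to t_l$ as $d\to\infty$. The limits need not be distinct. The steps $n_l=\lfloor(t_l(d)-\phi_0)/\delta\rfloor$ divide the run into $m$ blocks, with multinomial resampling between consecutive blocks. (In the notation of \cite{bcjw}, $m=m^*+1$.) The sampler is given in Figure \ref{fig:smc}, and $\mathscr{F}_l$ denotes the $\sigma$-field generated by its first $l$ blocks.

\begin{figure}[h]
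\hrule\medskip
{\itshape
Set $\eta_0=\pi_0^{\otimes d}$. For $l=1,\dots,m$, with $a=n_{l-1}$ and $b=n_l$:
\begin{enumerate}
\item Independently for $1\le i\le N$, draw $X^i_a\sim\eta_{l-1}$ and then $X_n^i\sim k_n^{\otimes d}(X^i_{n-1},\cdot)$ for $a<n\le b$.
\item Record the end points $\xi_l^i=X_b^i$ and set
\[
w_l^i=\exp\Big\{\delta\sum_{n=a+1}^{b}\sum_{j=1}^dg(X^i_{n-1,j})\Big\}\ ;\qquad
\eta_l(F)=\frac{\sum_{i=1}^Nw_l^i\,F(\xi_l^i)}{\sum_{i=1}^Nw_l^i}\ .
\]
\end{enumerate}}
\hrule
\caption{The SMC sampler, block by block. For $l\ge2$ the draw from $\eta_{l-1}$ is the resampling step.}
\label{fig:smc}
\end{figure}

\subsection{Conditions}

We use the two conditions of \cite{bcjw}.
\begin{itemize}
\item[(\textbf{A1})] \emph{Minorization.} For some $\theta\in(0,1)$ and $\varsigma\in\mathscr{P}(E)$, one has $k_s(x,\cdot)\ge\theta\varsigma$ for all $x$ and $s$.
\item[(\textbf{A2})] \emph{Lipschitz dependence.} For some $M<\infty$, one has $\|k_s(x,\cdot)-k_t(x,\cdot)\|\le M|s-t|$ for all $x$, $s$ and $t$.
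\end{itemize}
Let $\bar g_s=g-\pi_s(g)$ and let $\widehat g_s$ be the bounded solution of the Poisson equation
\begin{equation}\label{eq:poisson}
\widehat g_s=\bar g_s+k_s\widehat g_s\ ,\qquad \pi_s(\widehat g_s)=0
\end{equation}
(see Lemma \ref{lem:poisson}). The limits are expressed through
\begin{equation}\label{eq:sigma}
\sigma^2_{s:t}=(1-\phi_0)\int_s^tv(u)\,du\ ;\qquad
v(s)=\pi_s\big(\widehat g_s^{\,2}-(k_s\widehat g_s)^2\big)=\pi_s\big(\bar g_s^{\,2}+2\,\bar g_s\,k_s\widehat g_s\big)\ .
\end{equation}
Jensen's inequality gives $v\ge0$. Adding a constant to $\widehat g_s$ would not change $v$.

\subsection{Weight Asymptotics}

For $z\in\mathbb{C}$ and $0\le a\le b\le d$, define
\[
r_n=\frac{d\pi_n}{d\pi_{n-1}}=e^{\delta g}\,\pi_n(e^{-\delta g})\ ;\qquad
Q_n^{(z)}f=r_n^z\,k_nf\ ;\qquad Q^{(z)}_{a:b}=Q^{(z)}_{a+1}\cdots Q^{(z)}_b\ ,
\]
where $Q^{(z)}_{a:a}$ is the identity. Since $\pi_{n-1}(r_nk_nf)=\pi_n(k_nf)=\pi_n(f)$, we have the identity of \cite{jarzynski,neal}:
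\begin{equation}\label{eq:jar}
\pi_aQ^{(1)}_{a:b}=\pi_b\ .
\end{equation}
In block $l$, with $a=n_{l-1}$ and $b=n_l$, we work with
\[
W_l^i=\prod_{n=a+1}^b\prod_{j=1}^dr_n(X^i_{n-1,j})
=w_l^i\,\Big(\frac{\int_Ee^{\phi_ag}\,dx}{\int_Ee^{\phi_bg}\,dx}\Big)^d\ .
\]
Given $\mathscr{F}_{l-1}$, the pairs $(W_l^i,\xi_l^i)$ are i.i.d. The co-ordinates of a particle move independently once its starting point is drawn, so for bounded $f_1,\dots,f_d$,
\begin{equation}\label{eq:factor}
\Exp\Big[(W_l^i)^z\prod_{j=1}^df_j(\xi^i_{l,j})\,\Big|\,\mathscr{F}_{l-1}\Big]
=\eta_{l-1}\big(Q^{(z)}_{a:b}f_1\otimes\cdots\otimes Q^{(z)}_{a:b}f_d\big)\ .
\end{equation}
The following lemma concerns a single co-ordinate. It is proved in Appendix \ref{app:prelim}.

\begin{lem}\label{lem:main}
Assume (A1-2) and $g\in\mathcal{B}_b(E)$. Fix $z\in\mathbb{C}$ and let $f=1+\cO(d^{-1})$ be a real or complex function on $E$. Then, uniformly in $0\le a\le b\le d$ and $\nu\in\mathscr{P}(E)$:
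\begin{itemize}
\item[(i)] $Q^{(z)}_{a:b}f=1+\cO(d^{-1})$;
\item[(ii)] $\|\nu Q^{(z)}_{a:b}-\pi_b\|\le(1-\theta)^{b-a}\,\|\nu-\pi_a\|+\cO(d^{-1})$;
\item[(iii)] $\pi_a\big(Q^{(z)}_{a:b}f\big)=\pi_b(f)+\frac{z(z-1)}{2d}\,\sigma^2_{\phi_a:\phi_b}+\cO(d^{-2})$.
\end{itemize}
\end{lem}

\section{Main Results}\label{sec:main}

\subsection{$\mathbb{L}_2$-Error}

Suppose that one also resamples after the last step, drawing $\check X^1,\dots,\check X^N$ independently from $\eta_m$. For $y\in\mathbb{R}^N$ put
\[
p_i(y)=\frac{e^{y_i}}{\sum_{q=1}^Ne^{y_q}}\ ;\qquad S(y)=\sum_{i=1}^Np_i(y)^2\ .
\]
The next theorem is proved in Appendix \ref{app:l2}.

\begin{theorem}\label{theo:l2}
Assume (A1-2) and $g\in\mathcal{B}_b(E)$. Suppose that $d-n_{m-1}\to\infty$, as holds whenever $t_{m-1}<1$, and write $\sigma^2=\sigma^2_{t_{m-1}:1}$. Then for every $N\ge1$ and $\varphi\in\mathcal{B}_b(E)$,
\[
\lim_{d\to\infty}\Exp\Big[\Big(\tfrac1N\sum_{i=1}^N\varphi(\check X^i_1)-\pi(\varphi)\Big)^2\Big]
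=\Var_\pi[\varphi]\,\Big\{\tfrac1N+\big(1-\tfrac1N\big)\,\Exp[S(\sigma Z)]\Big\}
\le\Var_\pi[\varphi]\,\frac{1+e^{\sigma^2}}{N}\ ,
\]
where $Z$ is a standard Gaussian vector in $\mathbb{R}^N$.
\end{theorem}

\begin{rem}
In place of $1+e^{\sigma^2}$, Theorem 3.1 of \cite{bcjw} has the larger quantity $1+e^{\tau}+Me^{17\tau}N^{-1/6}$, with $\tau=\sigma^2_{t_{m^*-1}:1}\ge\sigma^2$, and it requires $\varphi$ to be continuous. Its statement in the arXiv version omits the limit and the condition on the last block. Its proof uses both, through Lemma A.2(ii) there, and neither can be dropped. Indeed, take $E=[0,1]$, $g=0$, $k_sf=(1-\theta)f+\theta\pi(f)$ and $m=2$. Two particles choose the same parent with probability $1/N$, so the mean square error is
\[
\tfrac1N\,\Var_\pi[\varphi]\,\Big\{2-\tfrac1N+\big(1-\tfrac1N\big)^2(1-\theta)^{2(d-n_1)}\Big\}\ .
\]
If $d-n_1$ is held fixed, the term in braces exceeds $2+MN^{-1/6}$ for large $N$.
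\end{rem}

\subsection{Normalizing Constants}

The ratio of normalizing constants, its estimate and the relative $\mathbb{L}_2$-error are
\[
c_d=\Big(\frac{\int_Ee^{g}\,dx}{\int_Ee^{\phi_0g}\,dx}\Big)^d\ ;\qquad
c_d^N=\prod_{l=1}^m\Big(\tfrac1N\sum_{i=1}^Nw_l^i\Big)\ ;\qquad
\mathbb{V}_2=\Exp\Big[\Big(\frac{c_d^N}{c_d}-1\Big)^2\Big]\ .
\]
Write $\sigma_l^2=\sigma^2_{\phi_{n_{l-1}}:\phi_{n_l}}$, which tends to $\sigma^2_{t_{l-1}:t_l}$ as $d\to\infty$. The main theorem follows; it is proved in Appendix \ref{app:nc}.

\begin{theorem}\label{theo:nc}
Assume (A1-2) and $g\in\mathcal{B}_b(E)$. Then, uniformly in $N\ge1$, $d\ge1$ and the positions of the $m-1$ resampling times,
\begin{equation}\label{eq:rate}
\mathbb{V}_2=\prod_{l=1}^m\Big(1+\frac{e^{\sigma_l^2}-1}{N}\Big)-1+\cO\Big(\frac1{Nd}\Big)\ .
\end{equation}
In particular, for every $N\ge1$,
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}\mathbb{V}_2=e^{-\sigma^2_{\phi_0:1}}\prod_{l=1}^m\Big[\tfrac1N\,e^{2\sigma^2_{t_{l-1}:t_l}}+\big(1-\tfrac1N\big)\,e^{\sigma^2_{t_{l-1}:t_l}}\Big]-1\ .
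\end{equation}
\end{theorem}

\begin{rem}
The limit \eqref{eq:limit} is Theorem 3.3 of \cite{bcjw}. For $m=1$ it equals $(e^{\sigma^2_{\phi_0:1}}-1)/N$, which is their Theorem 3.2. The estimate \eqref{eq:rate} also allows $N$ to vary with $d$. For instance, $N\,\mathbb{V}_2\to\sum_{l=1}^m(e^{\sigma^2_{t_{l-1}:t_l}}-1)$ when $N$ and $d$ both tend to infinity, at any relative rate.
\end{rem}

\section{Summary}\label{sec:summary}

The three theorems of \cite{bcjw} have been derived from Lemma \ref{lem:main}. The exponents $z=1,2$ give the error of the normalizing constant, now with a remainder that is uniform in $N$. Imaginary exponents give the error for marginals. We have not revisited the propositions of \cite{bcjw} on asymptotic independence, data-point tempering or filtering. Our estimates are in the supremum norm, so they do not cover the unbounded $g$ allowed in \cite{bcj}. As in \cite{bcjw}, the resampling times are deterministic.

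\appendix

\section{Proofs}

\subsection{Preliminary Results}\label{app:prelim}

By (A1), $\widetilde k_s=k_s-\theta\varsigma$ is a non-negative kernel of total mass $1-\theta$. The first lemma is a standard fact, familiar from adaptive MCMC \cite{andrieu}.

\begin{lem}\label{lem:poisson}
Assume (A1-2) and $g\in\mathcal{B}_b(E)$. Then \eqref{eq:poisson} has a unique bounded solution. The maps $s\mapsto\widehat g_s$ (in the supremum norm) and $s\mapsto v(s)$ are bounded and Lipschitz, and so extend continuously to $s=\phi_0$.
\end{lem}

\begin{proof}
The function $h_s=\sum_{q\ge0}\widetilde k_s^{\,q}\,\bar g_s$ is bounded by $2\|g\|_\infty/\theta$ and satisfies
\[
h_s=\bar g_s+\widetilde k_sh_s=\bar g_s+k_sh_s-\theta\varsigma(h_s)\ .
\]
Integrating against $\pi_s$ gives $\varsigma(h_s)=0$, so $\widehat g_s=h_s-\pi_s(h_s)$ solves \eqref{eq:poisson}. It is unique because $k_s$ contracts oscillations by the factor $1-\theta$. Subtracting the equations for $h_s$ and $h_t$ gives
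\[
\theta\,\|h_s-h_t\|_\infty\le|\pi_s(g)-\pi_t(g)|+\|(k_s-k_t)h_t\|_\infty\ .
\]
Now $k_s$ is Lipschitz in $s$ by (A2), and so is $\pi_s$, since $\frac{d}{ds}\pi_s(f)=\pi_s(\bar g_sf)$. Hence $h_s$, $\widehat g_s$ and $v(s)$ are Lipschitz too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
We drop the superscript $(z)$. Since $r_n=e^{\delta\bar g_n}\pi_n(e^{-\delta\bar g_n})$,
\begin{equation}\label{eq:logr}
\log r_n=\delta\bar g_n+\tfrac12\,\delta^2\,\pi_n(\bar g_n^{\,2})+\cO(d^{-3})\ .
\end{equation}
In particular $r_n^z=1+\cO(d^{-1})$, so the operators $Q_{a:b}$ are uniformly bounded. Define
\[
\psi_n=1+z\delta\,\widehat g_n\ ;\qquad D_n=Q_n\psi_n-\psi_{n-1}\ .
\]
By \eqref{eq:logr}, the Poisson equation and Lemma \ref{lem:poisson},
\[
D_n=z\delta\,(\bar g_n+k_n\widehat g_n-\widehat g_{n-1})+\cO(d^{-2})
=z\delta\,(\widehat g_n-\widehat g_{n-1})+\cO(d^{-2})=\cO(d^{-2})\ .
\]
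We use the telescoping sum
\begin{equation}\label{eq:tele}
Q_{a:b}\psi_b-\psi_a=\sum_{n=a+1}^bQ_{a:n-1}D_n\ .
\end{equation}

\noindent\emph{Proof of (i).} The right side of \eqref{eq:tele} is $\cO(d^{-1})$, and so are $f-\psi_b$ and $\psi_a-1$.

\medskip
\noindent\emph{Proof of (ii).} Let $\varepsilon_n=\nu Q_{a:n}-\pi_n$. Its total mass $\varepsilon_n(1)$ is $\cO(d^{-1})$ by (i). Since $r_n^z=1+\cO(d^{-1})$ and $\pi_n=\pi_nk_n=\pi_{n-1}k_n+\cO(d^{-1})$,
\[
\varepsilon_n=\varepsilon_{n-1}k_n+\cO(d^{-1})=\varepsilon_{n-1}\widetilde k_n+\theta\,\varepsilon_{n-1}(1)\,\varsigma+\cO(d^{-1})\ .
\]
Thus $\|\varepsilon_n\|\le(1-\theta)\|\varepsilon_{n-1}\|+\cO(d^{-1})$, and iterating gives (ii).

\medskip
\noindent\emph{Proof of (iii).} Integrate \eqref{eq:tele} against $\pi_a$, noting that $\pi_n(\psi_n)=1$ for all $n$:
\[
(\pi_aQ_{a:b}-\pi_b)(\psi_b)=\sum_{n=a+1}^b\pi_aQ_{a:n-1}(D_n)\ .
\]
By (ii), $\pi_aQ_{a:n}=\pi_n+\cO(d^{-1})$. So at a total cost of $\cO(d^{-2})$ we may replace $\psi_b$ by $f$ on the left, and each $\pi_aQ_{a:n-1}$ by $\pi_{n-1}$ on the right. Using \eqref{eq:logr} and $\pi_n(\bar g_n)=\pi_n(k_n\widehat g_n)=0$,
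\begin{align*}
\pi_{n-1}(D_n)&=\pi_n\big(r_n^{z-1}\,(1+z\delta\,k_n\widehat g_n)\big)-1\\
&=\tfrac{(z-1)+(z-1)^2}{2}\,\delta^2\,\pi_n(\bar g_n^{\,2})+z(z-1)\,\delta^2\,\pi_n(\bar g_n\,k_n\widehat g_n)+\cO(d^{-3})\\
&=\tfrac{z(z-1)}{2}\,\delta^2\,v(\phi_n)+\cO(d^{-3})\ .
\end{align*}
Finally, $v$ is Lipschitz, so $\delta^2\sum_{n=a+1}^bv(\phi_n)=d^{-1}\sigma^2_{\phi_a:\phi_b}+\cO(d^{-2})$ by \eqref{eq:sigma}.
\end{proof}

\subsection{$\mathbb{L}_2$-Error}\label{app:l2}

\begin{proof}[Proof of Theorem \ref{theo:l2}]
We may assume that $\pi(\varphi)=0$. Put $a=n_{m-1}$, $L^i=\log W_m^i$ and $Y^i=\varphi(\xi^i_{m,1})$. Averaging over the final resampling, the mean square error is
\begin{equation}\label{eq:mse}
\Exp\Big[\tfrac1N\sum_{i=1}^Np_i(L)\,(Y^i)^2+\big(1-\tfrac1N\big)\Big(\sum_{i=1}^Np_i(L)\,Y^i\Big)^2\Big]\ .
\end{equation}

\noindent\emph{The limit.} Fix $\alpha,\beta\in\mathbb{R}$ and set $z=\mathrm{i}\alpha$, $f=e^{\mathrm{i}\beta\varphi}$ and $u=Q^{(z)}_{a:d}1$. Then $|u|\le1$, and $u=1+\cO(d^{-1})$ by Lemma \ref{lem:main}(i). Since $d-a\to\infty$, part (ii) gives $Q^{(z)}_{a:d}f=\pi(f)+o(1)$ uniformly on $E$. Hence \eqref{eq:factor} yields
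\begin{equation}\label{eq:cf}
\Exp\big[e^{\mathrm{i}\alpha L^i+\mathrm{i}\beta Y^i}\,\big|\,\mathscr{F}_{m-1}\big]=\pi(f)\,\eta_{m-1}(u^{\otimes d})+o(1)\ .
\end{equation}
For $F\ge0$ we have $\eta_l(F)\le\sum_iF(\xi^i_l)$. Taking expectations one block at a time gives
\[
\Exp[\eta_{m-1}(F)]\le N^{m-1}\lambda^{\otimes d}(F)\ ,\qquad\lambda=\pi_0k_1\cdots k_a=\pi_0Q^{(0)}_{0:a}\ .
\]
By Jensen's inequality and $|u|\le1$, it follows that
\[
\Exp\,\big|\eta_{m-1}(u^{\otimes d})-\lambda(u)^d\big|^2
\le N^{m-1}\big(\lambda(|u|^2)^d-|\lambda(u)|^{2d}\big)
\le N^{m-1}\,d\,\lambda(|u-1|^2)\to0\ .
\]
Lemma \ref{lem:main}(iii), first with exponent $0$ and then with exponent $z$, gives
\[
\lambda(u)=\pi_a(u)+\cO(d^{-2})=1+\tfrac{z(z-1)}{2d}\,\sigma^2_{\phi_a:1}+\cO(d^{-2})\ .
\]
So \eqref{eq:cf} tends in probability to $\pi(e^{\mathrm{i}\beta\varphi})\,e^{-\mathrm{i}\alpha\sigma^2/2-\alpha^2\sigma^2/2}$.

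The pairs $(L^i,Y^i)$ are conditionally independent, so their joint characteristic function is the expectation of a product of $N$ such terms. By bounded convergence and L\'evy's continuity theorem, $(L,Y)$ converges in law to a vector of $2N$ independent variables. In the limit $L^i$ is Gaussian with mean $-\sigma^2/2$ and variance $\sigma^2$, and $Y^i$ has the law of $\varphi$ under $\pi$. The integrand in \eqref{eq:mse} is continuous and bounded on the range of $(L,Y)$, and $S$ is unchanged by a common shift of its arguments. This gives the stated limit.

\medskip
\noindent\emph{The bound.} From $\partial_ip_i=p_i(1-p_i)$ and $\partial_iS=2p_i(p_i-S)$ we obtain
\[
\tfrac12\Delta S=S+3S^2-4\sum_{i=1}^Np_i^3\le S\ ,
\]
because $S^2\le\sum_ip_i^3$ by Cauchy--Schwarz. As $S$ has bounded derivatives, the heat equation gives
\[
\tfrac{d}{dt}\,\Exp[S(\sqrt t\,Z)]=\tfrac12\,\Exp[\Delta S(\sqrt t\,Z)]\le\Exp[S(\sqrt t\,Z)]\ .
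\]
Since $S(0)=1/N$, we conclude that $\Exp[S(\sigma Z)]\le e^{\sigma^2}/N$.
\end{proof}

\subsection{Normalizing Constants}\label{app:nc}

\begin{proof}[Proof of Theorem \ref{theo:nc}]
Define random measures on $E^d$ by
\[
\gamma_0=\eta_0\ ;\qquad\gamma_l(F)=\gamma_{l-1}(1)\cdot\tfrac1N\sum_{i=1}^NW_l^i\,F(\xi_l^i)\ .
\]
Then $\gamma_l=\gamma_l(1)\,\eta_l$ and $\gamma_m(1)=c_d^N/c_d$. For block $l$, write $a=n_{l-1}$, $b=n_l$, $Q=Q^{(1)}_{a:b}$ and $R=Q^{(2)}_{a:b}$.

By \eqref{eq:factor}, $\Exp[\gamma_l(f^{\otimes d})]=\Exp[\gamma_{l-1}((Qf)^{\otimes d})]$. Iterating this and using \eqref{eq:jar} gives $\Exp[\gamma_m(1)]=1$. Therefore $\mathbb{V}_2=B_m(1,1)-1$, where
\[
B_l(f,h)=\Exp\big[\gamma_l(f^{\otimes d})\,\gamma_l(h^{\otimes d})\big]\ ,\qquad f,h\in\mathcal{B}_b(E)\ .
\]
Expand this product as a sum over pairs of particles and condition on $\mathscr{F}_{l-1}$. Applying \eqref{eq:factor} with $z=1$ to the $N(N-1)$ pairs of distinct particles, and with $z=2$ to the $N$ diagonal pairs, we get the recursion of \cite{cerou} on product functions:
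\begin{equation}\label{eq:rec}
B_l(f,h)=\big(1-\tfrac1N\big)\,B_{l-1}(Qf,Qh)+\tfrac1N\,B_{l-1}\big(R(fh),1\big)\ .
\end{equation}

Let $P_l=\prod_{q=1}^l\big(1-\frac1N+\frac1Ne^{\sigma_q^2}\big)$, so that $1\le P_l\le e^{\sigma^2_{\phi_0:1}}$. We prove by induction on $l$ that
\begin{equation}\label{eq:claim}
B_l(f,h)=P_l\,\big[\pi_{n_l}(f)\,\pi_{n_l}(h)\big]^d+\cO\big(\tfrac1{Nd}\big)\qquad\text{whenever }f,h=1+\cO(d^{-1})\ .
\end{equation}
For $l=0$ this holds with no error. Let $l\ge1$ and put $\kappa=\pi_b(f)\,\pi_b(h)=1+\cO(d^{-1})$. By Lemma \ref{lem:main}(i), the functions $Qf$, $Qh$ and $R(fh)$ are again $1+\cO(d^{-1})$, so the induction hypothesis applies to both terms of \eqref{eq:rec}.

For the first term, \eqref{eq:jar} gives $\pi_a(Qf)\,\pi_a(Qh)=\kappa$. For the second, $\pi_b(fh)-\kappa$ is the covariance of $f-1$ and $h-1$ under $\pi_b$, and so is $\cO(d^{-2})$. Lemma \ref{lem:main}(iii) with $z=2$ then gives
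\[
\pi_a\big(R(fh)\big)=\kappa+\tfrac{\sigma_l^2}{d}+\cO(d^{-2})=\kappa\,e^{\sigma_l^2/d}+\cO(d^{-2})\ .
\]
By the inequality $|x^d-y^d|\le d\,|x-y|\max(|x|,|y|)^{d-1}$, the $d$-th power of this number is $\kappa^de^{\sigma_l^2}+\cO(d^{-1})$. Substituting in \eqref{eq:rec},
\[
B_l(f,h)=\big(1-\tfrac1N\big)P_{l-1}\,\kappa^d+\tfrac1N\,P_{l-1}\big(\kappa^de^{\sigma_l^2}+\cO(d^{-1})\big)+\cO\big(\tfrac1{Nd}\big)
=P_l\,\kappa^d+\cO\big(\tfrac1{Nd}\big)\ .
\]
This proves \eqref{eq:claim}. The case $l=m$, $f=h=1$ is \eqref{eq:rate}. Letting $d\to\infty$ and using $\sum_{l=1}^m\sigma^2_{t_{l-1}:t_l}=\sigma^2_{\phi_0:1}$ gives \eqref{eq:limit}.
\end{proof}

\end{document}
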